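\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\operatorname{ran}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Turnpike property for parabolic linear-quadratic problems\\ without a spectral gap}
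\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear-quadratic problems for parabolic systems that may be neither exponentially stabilizable nor exponentially detectable, and whose optimal steady state and adjoint steady state may not exist in the state space. Distances are measured in a homogeneous energy norm. We show that an explicit mean-square turnpike estimate holds for all data if and only if two Hautus tests hold in this norm, and that the estimate is then two-sided. It holds pointwise in time, with an absolute constant, for self-adjoint nonpositive generators with bounded collocated control and observation. It also holds pointwise for localized systems that pass the tests, but not for all systems that pass them. As a consequence, the heat and Stokes equations on any domain have the measure turnpike property in the energy norm, when the control and observation regions are open and relatively compact and the source and linear cost terms are compactly supported. For the heat equation on $\R^d$ with compactly supported data, the sharp local rates are $t^{-1/2}$, $1/\log t$ and $t^{1-d/2}$ for $d=1$, $d=2$ and $d\ge3$.
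\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property when its solutions over a long horizon spend most of the time near an optimal steady state. The notion comes from economics \cite{DSS}. In the control of partial differential equations, it is what justifies replacing an evolution problem by a stationary one \cite{PZ,survey}.

For linear-quadratic (LQ) problems, the property is usually derived from the hyperbolicity of the optimality system \cite{PZ,TZZ,GSS} or from strict dissipativity \cite{GG}. In finite dimension it is equivalent to stabilizability and detectability \cite{GG}. Li and Guglielmi \cite{LG} proved that exponential stabilizability and detectability suffice in Hilbert spaces, for generalized costs containing arbitrary linear terms. A central step of their proof is a closed range test for the operator $[A\ B]$, which produces the adjoint steady state. They also gave an example in which the adjoint steady state does not exist. Conversely, the measure turnpike property in the norm of the state space, uniformly for bounded initial states, forces exponential stabilizability and the existence of the adjoint steady state \cite{GL}.

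The failure of the closed range test is common. Consider the heat equation on $\R^d$ or on an exterior domain, with control and observation in bounded regions. Then $0$ belongs to the essential spectrum, the system is neither exponentially stabilizable nor exponentially detectable, and the natural steady states are in general not square integrable. The results above do not apply. Non-exponential turnpike estimates are known for oscillating systems \cite{HZ,ZT}, but there the degeneracy occurs at high frequencies and the steady state problem is well posed. We know of no corresponding theory for parabolic systems in which the steady state problem itself degenerates.

This paper develops such a theory. We replace the norm of the state space by a homogeneous energy norm, such as $\|\nabla x\|_{L^2}+\|x\|_{L^2(\omega)}$, and obtain the following results.
\begin{itemize}
\item A mean-square turnpike estimate with an explicit rate is equivalent to two Hautus tests in the energy space (Theorem~\ref{main}). The rate is exact, up to constants, for each choice of data. In particular, membership of the steady state and its adjoint in the state space is not needed for the turnpike property. Under the tests, it is equivalent to boundedness of the total squared deviation.
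\item The estimate holds pointwise in time for symmetric systems, with no controllability or compactness assumption, and for localized systems that pass the tests (Theorem~\ref{point}). For localized systems and data we also bound the local decay rate (Theorem~\ref{rate}). The tests alone do not imply the pointwise estimate (Appendix~\ref{counter}).
\item These results cover the heat and Stokes equations on arbitrary domains with localized control and observation. They give the sharp rates for the heat equation on $\R^d$ (Theorem~\ref{pde}).
\end{itemize}

Combining detectability inequalities with the duality between state and adjoint is the method of \cite{PZ}. Bounds on the optimality system that are uniform in the horizon appear in \cite{GSS}. Here no exponentially stabilizing feedback is available, and we obtain the inequalities from the operator corona theorem of Treil and Wick \cite{TW}. The use of homogeneous energy spaces in the absence of a gap is familiar from the work of Kipnis and Varadhan \cite{KV}. The pointwise estimates come from a monotonicity formula of Rellich type in the symmetric case, and from a version of Sj\"ostrand's commutator proof of Wiener's lemma \cite{Sj} in the localized case.

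Section~\ref{setting} describes the problem and states the abstract results, which are proved in Section~\ref{methods}. Section~\ref{appli} contains the applications.

\medskip\noindent{\bf Notations.}
The state, input and output spaces $\cH,\cU,\cY$ are separable complex Hilbert spaces, with norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$, linear in the first argument. Products carry the Hilbert product norms. The letter $M$ denotes positive constants that may change from line to line and never depend on the horizon $T$. We write $m(t)=\max\{0,\min\{t,T-t\}\}$ for $t\in\R$.

\medskip\noindent{\bf Functional framework.}
Let $\Lambda$ be a self-adjoint, nonnegative and injective operator on $\cH$. We allow $0$ to be in its spectrum. By the spectral theorem we may identify $\cH$ with a space $L^2(\mu)$ and $\Lambda$ with multiplication by a function $\lambda>0$. The \emph{energy space} and its dual are
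\[
\cE=L^2(\lambda\mu),\quad \|\xi\|_+=\|\Lambda^{1/2}\xi\|,\qquad
\cE'=L^2(\lambda^{-1}\mu),\quad \|\xi\|_-=\|\Lambda^{-1/2}\xi\|.
\]
Their pairing is also written $\ip\cdot\cdot$, and adjoints refer to it. In general $\cE\not\subset\cH$. The space $\cD=\cE\cap\cE'$ is dense in $\cE$, $\cH$ and $\cE'$, and $\|\xi\|^2\le\|\xi\|_+\|\xi\|_-$.

Let $W_T$ be the space of $x\in L^2(0,T;\cE)$ with $\dot x\in L^2(0,T;\cE')$. Its elements are continuous with values in $\cE+\cE'$, and it contains $e^{-t\Lambda}\xi$ for every $\xi\in\cE+\cH$. Suppose that $x\in W_T$ has one value $x(t_0)$ in $\cH$. Then $x-e^{-|t-t_0|\Lambda}x(t_0)$ is bounded in $\cE'$, so $x\in L^2(0,T;\cE\cap\cH)$. Hence $x$ lies in the usual variational class of \cite{Lions}: it is continuous in $\cH$, integration by parts is valid, and
\begin{equation}\label{energy}
\|x(T)\|^2+\int_0^T\|x\|_+^2\,dt\le\|x(0)\|^2+\int_0^T\|\dot x+\Lambda x\|_-^2\,dt .
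\end{equation}

\section{Problem setting and results}\label{setting}

\subsection{Mathematical setting}

Throughout the paper we assume that
\begin{equation}\label{ops}
A\in L(\cE,\cE'),\qquad B\in L(\cU,\cE'),\qquad C\in L(\cE,\cY),
\end{equation}
and that the system is parabolic: $\Re\ip{A\xi}{\xi}\le\beta\|\xi\|^2-\alpha\|\xi\|_+^2$ on $\cE\cap\cH$ for some $\alpha,\beta>0$. The operator $A$ may be unstable and non-self-adjoint, and $B,C$ may be unbounded on $\cH$. When $\Lambda$ has a bounded inverse, this is the classical variational setting.

\medskip\noindent{\bf The OCP.}
The \emph{data} are $x_0\in\cH$, $f,z\in\cE'$ and $v\in\cU$. We consider the optimal control problem
\begin{equation}\label{OCP}
\min_{u\in L^2(0,T;\cU)}\int_0^T\ell(x,u)\,dt\quad\text{s.t.}\quad \dot x=Ax+Bu+f,\quad x(0)=x_0,
\end{equation}
where
\[
\ell(x,u)=\|Cx\|^2+\|u\|^2+2\Re\ip zx+2\Re\ip vu .
\]
A coercive weight on $u$ can be absorbed in the norm of $\cU$. By \cite[Chapter III]{Lions} there is a unique optimal pair $(x^*,u^*)$, and $u^*=-B^*p^*-v$, where
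\[
-\dot p^*=A^*p^*+C^*Cx^*+z,\qquad p^*(T)=0 .
\]
A \emph{steady pair} is an element $(x_e,p_e)\in\cE^2$ such that
\begin{equation}\label{steady}
Ax_e+Bu_e+f=0,\qquad A^*p_e+C^*Cx_e+z=0,\qquad\text{where } u_e=-B^*p_e-v .
\end{equation}
Every $(x,u)\in\cE\times\cU$ with $Ax+Bu+f=0$ then satisfies
\[
\ell(x,u)-\ell(x_e,u_e)=\|C(x-x_e)\|^2+\|u-u_e\|^2 .
\]
Thus $(x_e,u_e)$ is an optimal steady state in the energy space, and $-p_e$ plays the role of the adjoint steady state of \cite{LG}. We measure the distance to the turnpike by
\[
\delta_T(t)=\big(\|x^*(t)-x_e\|_+^2+\|p^*(t)-p_e\|_+^2\big)^{1/2}.
\]
Note that $\|u^*(t)-u_e\|\le\|B\|\delta_T(t)$.

\begin{defn}
Problem \eqref{OCP} has the \emph{mean-square turnpike property} if $T^{-1}\int_0^T\delta_T^2\,dt\to0$ as $T\to\infty$. It has the \emph{measure turnpike property} if, for each $\eps>0$, the measure of $\{t\in(0,T):\delta_T(t)>\eps\}$ is bounded uniformly for $T>0$ and for $x_0$ in bounded subsets of $\cH$.
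\end{defn}

The first property implies the integral turnpike property of \cite{LG} in $\cE\times\cU$: the averages of $(x^*,u^*)$ over the windows $[aT,bT]$ converge to $(x_e,u_e)$.

Rates will be expressed through the quantity
\[
\kappa(t,\xi)=\Big(\frac1t\int_0^t\|e^{-s\Lambda}\xi\|_+^2\,ds\Big)^{1/2},\qquad \xi\in\cE+\cH .
\]
Since $2t\,\kappa(t,\xi)^2=\int(1-e^{-2t\lambda})|\xi|^2\,d\mu$, we have, with absolute constants,
\begin{equation}\label{kappa}
\kappa(t,\xi)\asymp\|\one_{\{\lambda\le1/t\}}\xi\|_++t^{-1/2}\|\one_{\{\lambda>1/t\}}\xi\| .
\end{equation}
Moreover $\kappa(t,\xi)\le\|\xi\|_+$. As $t\to\infty$, $\kappa(t,\xi)$ decreases to $0$ and $2t\,\kappa(t,\xi)^2$ increases to $\|\xi\|^2\in[0,\infty]$.

\subsection{The optimality system and a corona theorem}

Set
\[
\cA=\begin{bmatrix}A&-BB^*\\-C^*C&-A^*\end{bmatrix},\qquad
\cA_0=\begin{bmatrix}-\Lambda&0\\0&\Lambda\end{bmatrix},\qquad
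\cS=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
The operator $\cS\cA:\cE^2\to(\cE')^2$ is Hermitian. Therefore $\cA$ is invertible as soon as it is onto or bounded below. For $F\in L^2(0,T;(\cE')^2)$ and $\xi,\eta\in\cE+\cH$, consider the problem
\begin{equation}\label{bvp}
\dot Y=\cA Y+F,\qquad Y_1(0)=\xi,\qquad Y_2(T)=\eta,
\end{equation}
and put
\[
Y^0(t)=\big(e^{-t\Lambda}\xi,\ e^{-(T-t)\Lambda}\eta\big),\qquad\text{so that}\qquad \dot Y^0=\cA_0Y^0 .
\]
If $\xi,\eta\in\cH$, then \eqref{bvp} is the optimality system of a problem like \eqref{OCP}, with $f=F_1$, $z=-F_2$, $v=0$ and terminal cost $2\Re\ip{\eta}{x(T)}$. It therefore has a unique solution in $W_T^2$, which for fixed $T$ depends continuously on $(F,\xi,\eta)$. Subtracting $Y^0$ extends existence and uniqueness to $\xi,\eta\in\cE+\cH$.

We call $Y$ a \emph{homogeneous solution} when $F=0$. The deviation $(x^*-x_e,p^*-p_e)$ is the homogeneous solution with $\xi=x_0-x_e$ and $\eta=-p_e$.

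We use the following result. It is stated for the disc in \cite[Theorem 0.6]{TW}, and its hypotheses are conformally invariant.

\begin{prop}[Treil--Wick]\label{corona}
Let $R$ be a bounded holomorphic function on $\{\Re s>0\}$, whose values are operators between separable Hilbert spaces, with $R^*R\ge c^2I$ for some $c>0$. Let $\Pi(s)$ be the orthogonal projection onto $\ran R(s)$. Suppose that $\|\partial\Pi\|^2\le\partial\bar\partial\varphi$ for a bounded nonnegative subharmonic function $\varphi$. Then $R$ has a holomorphic left inverse, bounded in terms of $c$ and $\sup\varphi$ only.
\end{prop}

\subsection{Results}

\begin{thm}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that, for all $\zeta\in\cD$ and $\Re s\ge0$,
\begin{equation}\label{tests}
\|\zeta\|_+\le\gamma\big(\|(s-A)\zeta\|_-+\|C\zeta\|\big),\qquad
\|\zeta\|_+\le\gamma\big(\|(s-A^*)\zeta\|_-+\|B^*\zeta\|\big).
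\end{equation}
\item[(b)] All data admit a steady pair, and for all $T>0$, with $M$ independent of the data,
\begin{equation}\label{ms}
\frac1T\int_0^T\delta_T(t)^2\,dt\le M\big(\kappa(T,x_0-x_e)^2+\kappa(T,p_e)^2\big).
\end{equation}
\end{enumerate}
In this case the steady pair is unique, and the reverse of \eqref{ms} holds with another constant. In particular, the mean-square turnpike property holds for all data, and
\[
\sup_{T>0}\int_0^T\delta_T(t)^2\,dt<\infty\quad\Longleftrightarrow\quad x_e,\,p_e\in\cH .
\]
If $|\Im\ip{A\zeta}\zeta|\le-c\,\Re\ip{A\zeta}\zeta$ on $\cE$ for some $c>0$, then (a) and (b) are also equivalent to each of the following.
\begin{enumerate}
\item[(c)] The operators $[A\ B]:\cE\times\cU\to\cE'$ and $[A^*\ C^*]:\cE\times\cY\to\cE'$ are onto.
\item[(d)] For all data, $T^{-1}\int_0^T(\|x^*\|_+^2+\|p^*\|_+^2)\,dt$ stays bounded as $T\to\infty$.
\end{enumerate}
\end{thm}

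Condition (c) is the form taken by the closed range test in the energy space. For pointwise estimates we consider two classes of systems.

\begin{defn}
The system is \emph{symmetric} if $A$ is self-adjoint and nonpositive on $\cH$, $B\in L(\cU,\cH)$, $C=B^*$ and $\Lambda=BB^*-A$.

It is \emph{localized} if there are a Hilbert space $\cZ$, an operator $J\in L(\cH,\cZ)$ and bounded operators $\tilde A,\tilde B,\tilde C$ such that
\[
A=-\Lambda+J^*\tilde AJ,\quad B=J^*\tilde B,\quad C=\tilde CJ,\qquad
k(t):=\|Je^{-t\Lambda}J^*\|\in L^1(0,\infty).
\]
\end{defn}

Every self-adjoint $A\le0$ and every bounded $B$ define a symmetric system once the reducing subspace $\ker A\cap\ker B^*$ is discarded. For a localized system, $k(t)=\|Je^{-t\Lambda/2}\|^2$ is bounded and nonincreasing. Also $\|J^*g\|_-^2\le\|k\|_{L^1}\|g\|^2$, so $J$ acts boundedly on $\cE$.

\begin{thm}\label{point}
Assume that the system is symmetric, or that it is localized and satisfies \eqref{tests}. Then all data admit a unique steady pair and, with $M$ independent of the data,
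\begin{equation}\label{pw}
\delta_T(t)\le M\big(\kappa(t,x_0-x_e)+\kappa(T-t,p_e)\big),\qquad 0<t<T .
\end{equation}
In particular, the measure turnpike property holds. For symmetric systems, $M$ is an absolute constant.
\end{thm}

\begin{thm}\label{rate}
Assume that the system is localized and satisfies \eqref{tests}, and let $f,z\in\ran J^*$. Let $\rho:[0,\infty)\to(0,\infty)$ be nonincreasing and such that, for some $D\ge1$ and all $t\ge0$,
\begin{equation}\label{rho}
\rho(t)\le D\rho(2t),\qquad \int_t^\infty k(s)\,ds\le D\rho(t).
\end{equation}
If $\|Je^{-t\Lambda}x_0\|=O(\rho(t))$, then, with $M$ depending on the data and on $\rho$,
\[
\|J(x^*(t)-x_e)\|+\|J(p^*(t)-p_e)\|+\|u^*(t)-u_e\|\le M\big(\rho(t)+\rho(T-t)\big),\qquad 0<t<T .
\]
\end{thm}

\section{Methods}\label{methods}

\subsection{A detectability inequality in the energy space}

In the next two lemmas, $M$ depends only on $\gamma$ and on the norms of the operators in \eqref{ops}.

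\begin{lem}\label{detect}
If the first test in \eqref{tests} holds, then every $x\in W_T$ with $x(0)\in\cH$ satisfies
\[
\|x(T)\|^2+\int_0^T\|x\|_+^2\,dt\le M\Big(\|x(0)\|^2+\int_0^T\big(\|\dot x-Ax\|_-^2+\|Cx\|^2\big)\,dt\Big).
\]
\end{lem}

\begin{proof}
For $\Re s\ge0$, $s\neq0$, define $R(s):\cE'\to\cE'\times\cY$ by
\[
R(s)=\begin{bmatrix}s-A\\C\end{bmatrix}(s+\Lambda)^{-1}
=\begin{bmatrix}I-(A+\Lambda)(s+\Lambda)^{-1}\\C(s+\Lambda)^{-1}\end{bmatrix}.
\]
As operators from $\cE'$ to $\cE$, $(s+\Lambda)^{-1}$ has norm at most $1$ and $(s+\Lambda)^{-2}$ has norm at most $1/|s|$. Hence $R$ is holomorphic, with $\|R(s)\|\le M$ and $\|R'(s)\|\le M/|s|$. For $g\in\cE'$, the vector $\zeta=(s+\Lambda)^{-1}g$ belongs to $\cD$, and the test gives
\[
\|g\|_-\le\|(s-A)\zeta\|_-+M\|\zeta\|_+\le M\|R(s)g\| .
\]
The projection $\Pi=R(R^*R)^{-1}R^*$ satisfies $\partial\Pi=(I-\Pi)R'(R^*R)^{-1}R^*$, so $\|\partial\Pi\|\le M/|s|$. The function $(\arg s)^2$ is bounded, and $\partial\bar\partial(\arg s)^2=1/(2|s|^2)$. Proposition~\ref{corona} therefore provides a holomorphic left inverse $L$ of $R$ with $\|L(s)\|\le M$.

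Since $\int_0^\infty\|e^{-t\Lambda}x(0)\|_+^2\,dt=\|x(0)\|^2/2$, we may subtract $e^{-t\Lambda}x(0)$ and assume that $x(0)=0$. Extend $x$ by $0$ for $t<0$ and by $e^{-(t-T)\Lambda}x(T)$ for $t>T$. The functions
\[
h=\dot x+\Lambda x\in L^2(\R;\cE'),\qquad y=(\dot x-Ax,Cx)\in L^2(\R;\cE'\times\cY)
\]
have Fourier transforms related by $\hat y(\omega)=R(i\omega)\hat h(\omega)$. Thus $h$ is the image of $y$ under the bounded causal operator with transfer function $L$. By causality, $\|h\|_{L^2(0,T)}\le M\|y\|_{L^2(0,T)}$. We conclude with \eqref{energy}.
\end{proof}

\subsection{Estimates for the optimality system}

\begin{lem}\label{l2}
If \eqref{tests} holds, then $\cA$ is invertible, and for $\xi,\eta\in\cH$ the solution of \eqref{bvp} satisfies
\begin{equation}\label{L2}
\int_0^T\|Y\|_+^2\,dt\le M\Big(\|\xi\|^2+\|\eta\|^2+\int_0^T\|F\|_-^2\,dt\Big).
\end{equation}
\end{lem}

\begin{proof}
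Write $Y=(x,p)$, let $\nu^2$ be the expression in parentheses, and set
\[
a^2=\|x(T)\|^2+\|p(0)\|^2+\int_0^T\|Y\|_+^2\,dt,\qquad
b=\int_0^T\big(\|Cx\|^2+\|B^*p\|^2\big)\,dt .
\]
Apply Lemma~\ref{detect} to $x$, and to $p(T-\cdot)$ with $(A^*,B^*)$ in place of $(A,C)$. This gives $a^2\le M(\nu^2+b)$. Integrating the identity
\[
\frac d{dt}\ip xp=-\|Cx\|^2-\|B^*p\|^2+\ip{F_1}p+\ip x{F_2}
\]
gives $b\le M\nu a$. Hence $a\le M\nu$.

Similarly, if $Y=(x,p)\in\cE^2$ and $\cA Y+F=0$, then $\|Cx\|^2+\|B^*p\|^2=\ip{F_1}p+\ip x{F_2}$. The tests at $s=0$ extend to $\cE$ by density and yield $\|Y\|_+^2\le M(\|F\|_-^2+\|F\|_-\|Y\|_+)$. So $\cA$ is bounded below, hence invertible.
\end{proof}

The next lemma does not assume the tests, since it will also serve to prove their necessity.

\begin{lem}\label{interior}
Suppose that \eqref{L2} holds for $F=0$, all $\xi,\eta\in\cH$ and all $T>0$. Then every homogeneous solution is smooth on $(0,T)$ with values in $\cE^2$, its derivatives take values in $\cD^2$, and
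\[
\int_0^Tm^2\|\dot Y\|_+^2\,dt+\sup_{0<t<T}m(t)\|Y(t)\|_+^2\le M\int_0^T\|Y\|_+^2\,dt .
\]
Here $M$ depends only on $\|\cA\|$ and on the constant in \eqref{L2}.
\end{lem}

\begin{proof}
Let $\theta$ be Lipschitz with compact support in $(0,T)$, and let $Y_h=(Y(\cdot+h)-Y)/h$. For small $h$, $\theta Y_h$ solves \eqref{bvp} with zero boundary data and $F=\dot\theta Y_h$. The norm of this source in $L^2(0,T;(\cE')^2)$ is at most $\|\dot\theta\|_\infty$ times that of $\dot Y$. By continuous dependence at fixed $T$, $\theta\dot Y$ belongs to $L^2(0,T;\cE^2)$, with a bound that depends on $\theta$ only through $\|\dot\theta\|_\infty$. Taking $\theta=\max\{m-\eps,0\}$ and letting $\eps\to0$, we see that
\[
I:=\int_0^Tm^2\|\dot Y\|_+^2\,dt<\infty .
\]
Moreover $\dot Y$ solves the same equation as $Y$ on compact subintervals, so iteration proves smoothness. The derivatives lie in $(\cE')^2$ by the equation. In particular $\|\dot Y\|^2\le M\|\dot Y\|_+\|Y\|_+$.

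For $0<\tau<T/2$, the hypothesis applied to $\dot Y$ on $(\tau,T-\tau)$ gives
\[
\int_\tau^{T-\tau}\|\dot Y\|_+^2\,dt\le M\big(\|\dot Y(\tau)\|^2+\|\dot Y(T-\tau)\|^2\big).
\]
Multiply by $\tau$ and integrate over $(0,T/2)$ to obtain
\[
\frac I2\le M\int_0^Tm\|\dot Y\|^2\,dt\le MI^{1/2}\Big(\int_0^T\|Y\|_+^2\,dt\Big)^{1/2}.
\]
This bounds $I$. The bound on $Y(t)$ follows from the Sobolev inequality on the interval of length $m(t)$ centered at $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
\emph{(a) implies (b).} By Lemma~\ref{l2}, the steady pair exists and is unique. If $Y$ is a homogeneous solution, then $Z=Y-Y^0$ has zero boundary data and
\begin{equation}\label{Z}
\dot Z=\cA Z+(\cA-\cA_0)Y^0=\cA_0Z+(\cA-\cA_0)Y .
\end{equation}
Apply Lemma~\ref{l2} to the first equation and \eqref{energy} to the components of the second. We get
\begin{equation}\label{two}
M^{-1}\int_0^T\|Y^0\|_+^2\,dt\le\int_0^T\|Y\|_+^2\,dt\le M\int_0^T\|Y^0\|_+^2\,dt .
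\end{equation}
Since $\int_0^T\|Y^0\|_+^2\,dt=T(\kappa(T,\xi)^2+\kappa(T,\eta)^2)$, this is \eqref{ms} together with its reverse. The two stated consequences follow from the properties of $\kappa$.

\medskip
\emph{(b) implies (a).} The operator $\cA$ is onto, hence invertible, and every element of $\cE^2$ is the steady pair of some data. So the upper bound in \eqref{two} holds for $\xi\in\cE+\cH$ and $\eta\in\cE$. By density and continuous dependence at fixed $T$, it holds for $\eta\in\cE+\cH$ as well. In particular, Lemma~\ref{interior} applies.

The substitution $Y(t)\mapsto(Y_2,-Y_1)(T-t)$ replaces $(A,B,C)$ by $(A^*,C^*,B^*)$, and it preserves this upper bound and the invertibility of $\cA$. It is therefore enough to deduce the first test from these two facts. By continuity in $s$ we may assume $\Re s>0$. Fix $\zeta\in\cD$ and put
\[
\eps=\|(s-A)\zeta\|_-+\|C\zeta\|,\qquad \psi(Y)=\ip{(s-A)\zeta}{Y_2}-\ip{C\zeta}{CY_1}.
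\]
The constants below do not depend on $s$ or $\zeta$. We have $|\psi(Y)|\le M\eps\|Y\|_+$, and along solutions of \eqref{bvp},
\begin{equation}\label{pair}
\frac d{dt}\big(e^{st}\ip\zeta{Y_2}\big)=e^{st}\big(\psi(Y)+\ip\zeta{F_2}\big).
\end{equation}

First take $F=0$, $\xi=0$ and $\eta=\zeta$. Then $\int_0^T\|Y\|_+^2\,dt\le M\|\zeta\|^2$, and integrating $\frac d{dt}\|Y_2\|^2$ gives $\|Y_2(0)\|\le M\|\zeta\|$. Let $\phi(\tau)=\psi(Y(T-\tau))$. By \eqref{pair},
\[
\|\zeta\|^2=e^{-sT}\ip\zeta{Y_2(0)}+\int_0^Te^{-s\tau}\phi(\tau)\,d\tau,
\]
and by Lemma~\ref{interior},
\[
\|\phi\|_{L^2(0,T)}+\|\tau\phi'\|_{L^2(0,T/2)}+\sup_{0<\tau\le T/2}\tau^{1/2}|\phi(\tau)|\le M\eps\|\zeta\| .
\]
On $(0,T/2)$ integrate by parts with the primitive $(1-e^{-s\tau})/s$, whose modulus is at most $\min\{\tau,2/|s|\}$. The boundary term at $0$ vanishes. The boundary term at $T/2$, the integral over $(T/2,T)$ and the term containing $Y_2(0)$ tend to zero as $T\to\infty$. Since $\int_0^\infty\min\{1,2/(|s|\tau)\}^2\,d\tau=4/|s|$, the Cauchy--Schwarz inequality yields
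\begin{equation}\label{half}
|s|^{1/2}\|\zeta\|\le M\eps .
\end{equation}

Next take $T=1/|s|$, $\xi=\eta=0$ and $F=(0,\Lambda\zeta)$. The function $Y+\cA^{-1}F$ is a homogeneous solution whose boundary data have norm at most $M\|\zeta\|_+$ in $\cE$. Hence $\int_0^T\|Y\|_+^2\,dt\le MT\|\zeta\|_+^2$, and integrating $\frac d{dt}\|Y_2\|^2$ gives $\|Y_2(0)\|^2\le MT\|\zeta\|_+^2$. By \eqref{pair},
\[
\|\zeta\|_+^2\int_0^Te^{st}\,dt=-\ip\zeta{Y_2(0)}-\int_0^Te^{st}\psi(Y)\,dt .
\]
As $|s|T=1$, the exponential series shows that $|\int_0^Te^{st}\,dt|\ge(3-e)T$. It follows that $\|\zeta\|_+\le M(|s|^{1/2}\|\zeta\|+\eps)$. Together with \eqref{half}, this is the first test.

\medskip
\emph{Statements (c) and (d).} Clearly (b) implies (d). Assume (d), take $v=0$, and let $Y=(x^*,p^*)$ and $F=(f,-z)$. Choose $\theta\in C_c^\infty(0,1)$ with integral $1$. The averages $\bar Y_T=T^{-1}\int_0^T\theta(t/T)Y\,dt$ stay bounded in $\cE^2$, and
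\[
\cA\bar Y_T+F=-T^{-2}\int_0^T\theta'(t/T)Y\,dt\longrightarrow0\quad\text{in }\cE^2 .
\]
Pairing with elements of $\cD^2$, we see that any weak limit point $\bar Y$ satisfies $\cA\bar Y+F=0$. So $\cA$ is onto, which implies (c).

Finally, (c) gives both tests at $s=0$ by duality. The Cauchy--Schwarz inequality for sectorial forms gives, for $\Re s\ge0$,
\[
\|A\zeta\|_-^2\le-M\Re\ip{A\zeta}\zeta\le M\|(s-A)\zeta\|_-\|\zeta\|_+ ,
\]
and likewise for $A^*$. Inserting this in the tests at $s=0$ and using Young's inequality proves (a).
\end{proof}

\subsection{A uniform bound for symmetric systems}

The main step towards Theorem~\ref{point} is the following bound for homogeneous solutions:
\begin{equation}\label{U}
\sup_{0<t<T}\|Y(t)\|_+\le M\big(\|\xi\|_++\|\eta\|_+\big),\qquad \xi,\eta\in\cE .
\end{equation}

\begin{lem}\label{sym}
A symmetric system satisfies \eqref{tests} with $\gamma=1$, and \eqref{U} with an absolute constant.
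\end{lem}

\begin{proof}
The operators in \eqref{ops} have norm at most $1$. The tests follow from
\[
\|\zeta\|_+^2\le\Re\ip{(s-A)\zeta}\zeta+\|B^*\zeta\|^2 .
\]
So the constants in \eqref{two} and in Lemma~\ref{interior} are absolute. With $\nu=\|\xi\|_++\|\eta\|_+$, these two results give $\|Y(T/2)\|_+\le M\nu$.

Put $W=BB^*$. The entries of $\cA-\cA_0$ are $\pm W$, and $W$ maps $\cE$ boundedly into $\cH$. The source in the second equation of \eqref{Z} thus lies in $L^2(0,T;\cH^2)$. By the spectral theorem $Z$, and hence $Y$, is continuous on $[0,T]$ with values in $\cE^2$.

Both $\cA$ and $\cS\cA$ are now Hermitian. For $Y=(x,p)$ define
\[
q(Y)=\ip{\cA Y}Y-\ip{\cS\cA Y}Y=\|p\|_+^2-\|x\|_+^2-2\Re\ip{(W+A)x}p .
\]
Since $-\Lambda\le W+A\le\Lambda$, the last term has modulus at most $2\|x\|_+\|p\|_+$. Since $\cS$ is skew-adjoint, we have the monotonicity formula
\[
\frac d{dt}q(Y)=2\|\dot Y\|^2-2\Re\ip{\cS\dot Y}{\dot Y}=2\|\dot Y\|^2 .
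\]
Comparison with $t=T/2$ gives $q(Y(0))\le M\nu^2$ and $q(Y(T))\ge-M\nu^2$. The first inequality bounds $\|p(0)\|_+$ and the second bounds $\|x(T)\|_+$. Consequently,
\begin{equation}\label{ends}
\|Y(0)\|_++\|Y(T)\|_+\le M\nu,\qquad 2\int_0^T\|\dot Y\|^2\,dt=q(Y(T))-q(Y(0))\le M\nu^2 .
\end{equation}

Let $0<t\le T/2$. The function $\|\dot Y\|^2$ has first derivative $2\ip{\cA\dot Y}{\dot Y}$ and second derivative $4\|\ddot Y\|^2$, so it is convex. Its value at $t$ is therefore at most its mean over $(0,2t)$, and \eqref{ends} gives
\[
\|\dot Y(t)\|\le M\nu t^{-1/2},\qquad \|Y(t)-Y(0)\|\le M\nu t^{1/2}.
\]
Set $\cR(x,p)=(-x-p,\,p-x)$. Expanding the pairing shows that $\Re\ip{\cA Y}{\cR Y}=\|Y\|_+^2$. Hence
\[
\|Y(t)\|_+^2=\Re\ip{\cA Y(t)}{\cR Y(0)}+\Re\ip{\dot Y(t)}{\cR(Y(t)-Y(0))}\le M\nu\|Y(t)\|_++M\nu^2 .
\]
This proves \eqref{U} for $t\le T/2$. For $t\ge T/2$, use $Y(T)$ in place of $Y(0)$.
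\end{proof}

\subsection{A uniform bound for localized systems}

We let $J$ act componentwise on pairs.

\begin{lem}\label{loc}
Let a localized system satisfy \eqref{tests}, and let $\rho$ be as in Theorem~\ref{rate}. If $Y$ is a homogeneous solution with $\|JY^0(t)\|\le\rho(m(t))$ on $(0,T)$, then $\|JY(t)\|\le M\rho(m(t))$ on $(0,T)$, with $M$ independent of $\xi$ and $\eta$. Moreover, \eqref{U} holds.
\end{lem}

\begin{proof}
We have $\cA=\cA_0+J^*NJ$ for some $N\in L(\cZ^2)$. Given $w\in L^2(0,T;\cZ^2)$, solve $\dot Z=\cA_0Z+J^*Nw$ with $Z_1(0)=Z_2(T)=0$, and set $\cK w=JZ$. By Duhamel's formula, $\cK$ is the compression to $(0,T)$ of a convolution whose kernel has norm at most $\|N\|k(|t|)$. Since also $\dot Z=\cA Z+J^*N(w-\cK w)$, Lemma~\ref{l2} bounds $\cK w$ in terms of $w-\cK w$. Hence
\begin{equation}\label{below}
\|w\|_{L^2}\le M\|w-\cK w\|_{L^2}.
\end{equation}

Let $y=JY$ and $y^0=JY^0$, extended by zero outside $(0,T)$. By \eqref{Z}, $y-\cK y=y^0$. For $r\ge1$ and $t\in\R$ put
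\[
\theta_t(s)=e^{-|s-t|/r},\qquad a(t)=\|\theta_ty\|_{L^2},\qquad k_r(h)=k(|h|)\min\{1,|h|/r\}.
\]
We have $|\theta_t(s)-\theta_t(s-h)|\le\min\{1,|h|/r\}\,(\theta_t(s)+\theta_t(s-h))$. Apply \eqref{below} to $\theta_ty$, and estimate the commutator of $\cK$ and $\theta_t$ by Minkowski's inequality. With $M_0$ independent of $r$, we obtain
\begin{equation}\label{comm}
a(t)\le M_0\|\theta_ty^0\|_{L^2}+M_0\int_\R k_r(h)\big(a(t)+a(t-h)\big)\,dh .
\end{equation}
By dominated convergence we can fix $r$ so that $M_0(1+D)\|k_r\|_{L^1}\le1/2$.

Write $\sigma=\rho\circ m$. By \eqref{rho},
\begin{equation}\label{split}
\sigma(t-h)\le D\sigma(t)\quad\text{if }|h|\le m(t)/2,\qquad \int_{|h|>m(t)/2}k(|h|)\,dh\le2D^2\sigma(t).
\end{equation}
The first condition in \eqref{rho} also shows that $\rho$ decays at most polynomially. Therefore
\[
\|\theta_ty^0\|_{L^2}\le M\big(\sigma(t)+e^{-m(t)/(2r)}\big)\le M\sigma(t).
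\]
Taking the supremum in \eqref{comm} first gives $\sup a\le M$. The number $\Theta=\sup(a/\sigma)$ is finite, because $\sigma\ge\rho(T)$. Split the integral of $k_r(h)a(t-h)$ at $|h|=m(t)/2$, and use $a\le\Theta\sigma$ on the inner part and $a\le M$ on the outer part. By \eqref{comm} and \eqref{split}, $\Theta\le M+\Theta/2$. Thus $a\le M\sigma$. The equation $y=y^0+\cK y$ and the monotonicity of $k$ now give
\[
\|y(t)\|\le\sigma(t)+M\sum_{n\in\mathbb Z}k\big(\max\{|n|-1,0\}\big)\,a(t+n)\le M\sigma(t),
\]
where the sum is split in the same way. This is the first assertion.

For constant $\rho$ it gives $\sup\|y\|\le M(\|\xi\|_++\|\eta\|_+)$. For $\zeta\in\cD$ we have
\[
\int_0^\infty\|Je^{-s\Lambda}\zeta\|\,ds\le\int_0^\infty k(s)^{1/2}\|e^{-s\Lambda/2}\zeta\|\,ds\le\|k\|_{L^1}^{1/2}\|\zeta\|_- .
\]
Pairing Duhamel's formula for each component of $Y-Y^0$ with $\zeta$, we deduce that $\|Y(t)-Y^0(t)\|_+\le M\sup\|y\|$. This proves \eqref{U}.
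\end{proof}

\subsection{Proofs of Theorems~\ref{point} and~\ref{rate}}

\begin{proof}[Proof of Theorem~\ref{point}]
In both cases \eqref{tests} and \eqref{U} hold, by Lemmas~\ref{sym} and~\ref{loc}. Theorem~\ref{main} provides the steady pair. Consider a homogeneous solution with $\eta=0$, and fix $t\in(0,T)$.

If $\xi\in\cE$, then $\|Y(t)\|_+\le M\|\xi\|_+$ by \eqref{U}. If $\xi\in\cH$, then Lemmas~\ref{l2} and~\ref{interior} give $\|Y(t/2)\|_+\le Mt^{-1/2}\|\xi\|$, and \eqref{U} on the interval $(t/2,T)$ gives the same bound for $Y(t)$. Decomposing a general $\xi$ as in \eqref{kappa}, we obtain $\|Y(t)\|_+\le M\kappa(t,\xi)$.

When $\xi=0$, the same argument from the other endpoint gives $\|Y(t)\|_+\le M\kappa(T-t,\eta)$. By linearity, \eqref{pw} follows. The measure turnpike property results from $\kappa(t,x_0-x_e)\le t^{-1/2}\|x_0\|+\kappa(t,x_e)$ and the decay of $\kappa$.
\end{proof}

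\begin{proof}[Proof of Theorem~\ref{rate}]
By \eqref{steady}, both $x_e$ and $p_e$ have the form $\Lambda^{-1}J^*g$ with $g\in\cZ$, and
\[
\|Je^{-t\Lambda}\Lambda^{-1}J^*g\|=\Big\|\int_t^\infty Je^{-s\Lambda}J^*g\,ds\Big\|\le D\|g\|\rho(t).
\]
Hence $\|JY^0(t)\|\le M\rho(m(t))$ for $\xi=x_0-x_e$ and $\eta=-p_e$. We conclude with Lemma~\ref{loc} and the identity $u^*-u_e=-\tilde B^*J(p^*-p_e)$.
\end{proof}

\section{Applications}\label{appli}

Let $\Omega\subset\R^d$ be any connected open set, and let $\omega,\omega_0\Subset\Omega$ be nonempty open sets. We consider the heat equation
\[
\partial_tx=\Delta x+cx+\one_\omega u+f,\qquad x|_{\partial\Omega}=0,
\]
where $c\in L^\infty(\Omega)$ has compact support and may have any sign and size. For $d\ge2$ we also consider the Stokes system
\[
\partial_tx=\Delta x-\nabla\pi+\one_\omega u+f,\qquad \operatorname{div}x=0,\qquad x|_{\partial\Omega}=0 .
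\]
In both cases $\cU=L^2(\omega)$ and $Cx=x|_{\omega_0}\in L^2(\omega_0)$, and $f,z\in L^2(\Omega)$ have compact support in $\Omega$. This includes the tracking of any target in $L^2(\omega_0)$.

The spaces $\cH$ and $\cE$ are the completions of the test functions, divergence free in the Stokes case, for the norms $\|\xi\|_{L^2(\Omega)}$ and $\|\nabla\xi\|_{L^2(\Omega)}+\|\xi\|_{L^2(\omega)}$. By the local Poincar\'e inequality, $\cE$ embeds in $H^1_{\rm loc}(\Omega)$, and replacing $\omega$ by another nonempty relatively compact open set gives an equivalent norm. Put
\[
\rho_1(t)=(2+t)^{-1/2},\qquad \rho_2(t)=\frac1{\log(2+t)},\qquad \rho_d(t)=(2+t)^{1-d/2}\quad(d\ge3).
\]

\begin{thm}\label{pde}
\begin{enumerate}
\item[(i)] Both problems have a unique steady pair in $\cE^2$ and the measure turnpike property.
\item[(ii)] For the heat equation on $\R^d$ with compactly supported $x_0$, and for every ball $K$,
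\[
\|x^*(t)-x_e\|_{L^2(K)}+\|u^*(t)-u_e\|\le M\big(\rho_d(t)+\rho_d(T-t)\big),\qquad0<t<T .
\]
\item[(iii)] This rate is sharp. For $c=0$ and any $\omega,\omega_0$, there are data as in (ii) and $t_0>0$ such that
\[
\sup_{t/2\le s\le t}\big(\|x^*(s)-x_e\|_{L^2(\omega_0)}+\|u^*(s)-u_e\|\big)\ge M^{-1}\rho_d(t),\qquad t_0\le t<T .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose a real $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\omega\cup\omega_0$ and on the supports of $c,f,z$. Let $J\xi=\chi\xi\in L^2(\Omega)$, and let $\Lambda$ be the operator associated with the form $\|\nabla\xi\|^2+\|\chi\xi\|^2$. Its energy space is $\cE$. We have $A=-\Lambda+J^*(1+c)J$, with $c=0$ for the Stokes system, and $B^*$ and $C$ factor through $J$. By Theorem~\ref{point}, it suffices to check that $k\in L^1$ and that \eqref{tests} holds.

For $h\in\cE$ and $j\ge0$, let $h_j=\Lambda^je^{-\Lambda}h$. Then $\|h_j\|_+\le M_j\|h\|_+$, which bounds $h_j$ in $H^1_{\rm loc}$. For the heat equation,
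\[
-\Delta h_j=h_{j+1}-\chi^2h_j .
\]
For the Stokes system the curl of this identity holds, together with $\operatorname{div}h_j=0$. In both cases, interior elliptic regularity and induction bound every local Sobolev norm of $h_0$ by a multiple of $\|h\|_+$. So $Je^{-\Lambda}:\cE\to L^2(\Omega)$ is a Hilbert--Schmidt operator, and
\[
\int_0^\infty k(t+2)\,dt\le\int_0^\infty\|Je^{-\Lambda}e^{-t\Lambda/2}\|_{HS(\cH,L^2)}^2\,dt=\|Je^{-\Lambda}\|^2_{HS(\cE,L^2)}<\infty .
\]

For the Stokes system, the tests follow from $\|\nabla\zeta\|^2\le\Re\ip{(s-A)\zeta}\zeta$ and the local Poincar\'e inequality. For the heat equation, suppose that the first test fails. Then there are $\zeta_n\in\cD$ and $\Re s_n\ge0$ with $\|\zeta_n\|_+=1$ and $\|(s_n-A)\zeta_n\|_-+\|C\zeta_n\|\to0$. Pairing with $\zeta_n$ gives
\[
s_n\|\zeta_n\|^2+1-\int_\Omega(1+c)|\chi\zeta_n|^2\longrightarrow0 .
\]
The real part shows that $\liminf\|\chi\zeta_n\|>0$, and then $(s_n)$ is bounded. Along a subsequence, $s_n\to s$ and, by Rellich's theorem, $\zeta_n\to\zeta$ in $L^2_{\rm loc}$. The limit is nonzero, solves $\Delta\zeta+c\zeta=s\zeta$ and vanishes on $\omega_0$. This contradicts unique continuation \cite{Ar}. The second test is proved in the same way.

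\medskip
(ii) Let $k_d=-\rho_d'$. We use the following known fact \cite{Mu1,Mu2}. If $V\in C_c^\infty(\R^d)$, $V\ge0$ and $V\not\equiv0$, then for large $t$ the heat kernel of $-\Delta+V$ lies between two positive multiples of $k_d(t)$, uniformly on each compact subset of $\R^d\times\R^d$.

Take $\chi=1$ also on $K$ and on the support of $x_0$. The case $V=\chi^2$ gives $k\le Mk_d$, and $\|Je^{-t\Lambda}x_0\|\le k(t)\|x_0\|$. So Theorem~\ref{rate} applies with $\rho=\rho_d$.

\medskip
(iii) Let $g=\one_{\omega_0}$ and $\Lambda_0=-\Delta+g$. Heat kernels decrease when the potential increases, so the two-sided bound above also holds for $\Lambda_0$. Set
\[
x_e=\Lambda_0^{-1}g\in\cE,\qquad z=-gx_e,\qquad f=g+z,\qquad v=0,\qquad x_0=0 .
\]
Then $(x_e,0)$ is the steady pair and $u_e=0$. The difference $\tilde x=x^*-x_e$ satisfies
\[
\tilde x(t)=-\int_t^\infty e^{-s\Lambda_0}g\,ds+\int_0^te^{-(t-s)\Lambda_0}\big(g\tilde x(s)+\one_\omega u^*(s)\big)\,ds .
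\]
Restrict this identity to $\omega_0$, and let $E(s)=\|C\tilde x(s)\|+\|u^*(s)\|$. For large $t$, the heat kernel bounds and (ii) give
\[
\rho_d(t)\le ME(t)+M\int_0^tk_d(t-s)E(s)\,ds\le M\sup_{[t/2,t]}E+Mk_d(t/2)\int_0^{t/2}\rho_d(s)\,ds .
\]
Since $k_d(t/2)\le M\rho_d(t)/t$ and $\rho_d\to0$, the last term is $o(\rho_d(t))$. It can be absorbed for $t\ge t_0$, with $t_0$ independent of $T$.
\end{proof}

\begin{example}[An arbitrary control set]
Take $c=0$, and let $\omega=\omega_0$ be any measurable subset of $\Omega$ of positive measure, bounded or not. The heat and Stokes equations are then symmetric systems, with $\|\xi\|_+^2=\|\nabla\xi\|^2+\|\xi\|^2_{L^2(\omega)}$. For $f=0$ and every target in $L^2(\omega)$, Theorem~\ref{point} gives \eqref{pw} and the measure turnpike property. The constant in \eqref{pw} does not depend on $d$, $\Omega$ or $\omega$. By comparison, exponential stabilizability of the heat equation on $\R^d$ requires $\omega$ to be thick \cite{HWW}.
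\end{example}

\begin{example}[No adjoint steady state]
Consider the following version in $\ell^2$ of the example in \cite[Appendix B]{LG}: $A=0$, $C=I$, $B=\operatorname{diag}(1/j)$, $x_0=f=z=0$ and $v\in\ell^2\setminus\ran B$. The optimal steady state is $(0,0)$, and there is no adjoint steady state in $\ell^2$. The substitution $x=B^{1/2}\tilde x$ gives a symmetric system with control operator $B^{1/2}$ and $\Lambda=B$. Its steady pair is $(0,-B^{-1/2}v)$, and $\|\tilde x\|_+=\|x\|$. By \eqref{pw} and \eqref{kappa},
\[
\|x^*(t)\|^2+\|u^*(t)\|^2\le M\sum_{j\ge1}|v_j|^2\min\Big\{1,\frac j{T-t}\Big\},
\]
which tends to zero as $T-t\to\infty$.
\end{example}

\section{Conclusions}

For parabolic LQ problems, the turnpike phenomenon can survive the loss of exponential stabilizability, of exponential detectability and of the adjoint steady state, provided that it is measured in the energy norm. Two Hautus tests in that norm characterize the mean-square estimate \eqref{ms}. Its rate is determined by how far the steady pair is from the state space. The measure turnpike property is a stronger requirement: it holds for symmetric systems and for localized systems that pass the tests, but the tests alone do not imply it. We have not characterized all the systems for which it holds, and we have not treated non-parabolic dynamics.

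\appendix
\section{A counterexample to the measure turnpike property}\label{counter}

The following construction uses the unboundedness of triangular truncation, as does McIntosh's counterexample to the abstract square root problem \cite{McI}.

\begin{prop}
There is a system that satisfies \eqref{tests}, with $A,B,C$ bounded on $\cH$ and $A=-\Lambda$, for which the measure turnpike property fails for some data.
\end{prop}

\begin{proof}
On $\mathbb C^N$, let $\Sigma$ be the Hermitian matrix with $\Sigma_{jj}=1$ and $\Sigma_{jl}=i/(\pi(j-l))$ for $j\ne l$. Hilbert's inequality gives $0\le\Sigma\le2I$. For $\eps,\theta\in(0,1)$ put
\[
\lambda_j=\eps\theta^j,\qquad \Gamma_{jl}=\frac{\lambda_j}{\lambda_j+\lambda_l}\,\Sigma_{jl}.
\]
The matrix $\Gamma$ does not depend on $\eps$. As $\theta\to0$, it tends to $I/2$ plus the strictly upper triangular part of $\Sigma$. Testing on a constant vector shows that the norm of this limit tends to infinity with $N$.

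For each $n\ge1$, we can therefore choose $N$, $\theta$ and a vector $\zeta_n$ with $\|\zeta_n\|=1/n$ and $\|\Gamma\zeta_n\|>n$. Denote the corresponding matrices by $\Sigma_n$, $\Gamma_n$ and $\Lambda_n=\operatorname{diag}(\lambda_j)$. Then choose $\eps$ so small that
\[
\|\Gamma_ne^{-\tau\Lambda_n}\zeta_n\|>n\qquad\text{for }0\le\tau\le n .
\]
Let $\cH=\cU$, $\Lambda$, $\Sigma$ and $\zeta$ be the direct sums over $n$, and set
\[
A=-\Lambda,\quad B=\Lambda^{1/2}\Sigma^{1/2},\quad C=0,\qquad z=\Lambda^{1/2}\zeta,\quad x_0=f=v=0 .
\]
The tests hold because $\|\xi\|_+\le\|(s+\Lambda)\xi\|_-$. We have $p_e=\Lambda^{-1/2}\zeta$ and
\[
x^*(t)-x_e=-e^{-t\Lambda}x_e+\int_0^te^{-(t-s)\Lambda}BB^*e^{-(T-s)\Lambda}p_e\,ds .
\]
For fixed $\tau>0$, the $n$th block of $\Lambda^{1/2}(x^*(T-\tau)-x_e)$ thus tends to $\Gamma_ne^{-\tau\Lambda_n}\zeta_n$ as $T\to\infty$. Since $n\ge\tau$ is arbitrary, $\|x^*(T-\tau)-x_e\|_+\to\infty$ for every $\tau>0$. By Fatou's lemma, the measure of $\{t:\delta_T(t)>1\}$ tends to infinity with $T$.
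\end{proof}

\end{document}
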